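# Do regret minimization and gradient equilibrium remain equivalent without restorativity?

Claude

*Autonomous unpublished manuscript*

Lee et al. (n.d., Theorems 6 and 7) proved that regret minimization (RM) and gradient equilibrium (GEQ) reduce to each other with no loss in rate, provided the vector fields are restorative. We remove this assumption and determine what its removal costs. We give a single reduction from GEQ to RM that is told only the dimension $d$. Its error is at most the regret of the RM algorithm plus the overhead below. Here *solvable* means that some algorithm, possibly designed for that one problem, has sublinear error.

| GEQ problem | Overhead |
|---|---|
| Restorative, or solvable with finitely many rational decisions | $O(1)$ |
| Monotone fields (e.g., convex losses), solvable with bounded decisions | $O(\log T)$ |
| Lipschitz fields (e.g., smooth nonconvex losses), solvable with bounded decisions | $O(T^{d/(d+1)})$ |
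| Solvable with rational decisions, or solvable and either equicontinuous or monotone | $o(T)$ |

We also prove that $T^{d/(d+1)}$ is the exact minimax order in the third row for every $d\ge5$, and is within a logarithmic factor of it for $d=4$. A learner who knew the problem would have error $O(\sqrt T)$. Thus the rate-preserving equivalence extends to convex losses, but not to smooth nonconvex ones. We do not determine the exact order for $d\le3$.

The closest earlier results are due to Lee et al. (2026), who identify Blackwell's condition as necessary and sufficient for GEQ, and Zhang et al. (2026), who extend this characterization to locally constrained adversaries with a known payoff function. Using the condition requires a halfspace oracle, which Lee et al. build from restorativity. Our reduction needs no such oracle. Mannor et al. (2014) study approachability in unknown games, but their learner mixes its actions and observes the payoffs of all of them.

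## 1 Preliminaries

All norms are Euclidean. We write $B(r)$ for the closed ball of radius $r$ about the origin, $[s]_+=\max\{s,0\}$, and $s\oplus w$ for the concatenation of a scalar and a vector.

### 1.1 Regret minimization

Our reduction uses RM only for linear losses on the unit ball. In round $t$, an algorithm $\mathcal A_R$ outputs $z_t=\mathcal A_R(v_1,\dots,v_{t-1})\in B(1)$ and then receives $v_t\in B(L)$. Its regret is

$$\Phi_R(T)=\sum_{t=1}^T\langle v_t,z_t\rangle-\min_{z\in B(1)}\sum_{t=1}^T\langle v_t,z\rangle .$$

It has rate $\phi_R$ if $\Phi_R(T)=O(\phi_R(T))$ in the worst case. Online gradient descent has rate $\sqrt T$ (Zinkevich, 2003). Independent random signs $v_t=\pm Le_1$ show that every rate is $\Omega(\sqrt T)$.

### 1.2 Gradient equilibrium

A *GEQ problem* is a nonempty set $\mathcal G$ of vector fields $g:\mathbb R^d\to B(L)$, where $L>0$. Round $t$ has three steps:

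1. the learner plays $\theta_t\in\mathbb R^d$;
2. the adversary sees $\theta_t$ and picks $g_t\in\mathcal G$;
3. the vector $g_t(\theta_t)$ is revealed.

The error is $\Phi_G(T)=\|\sum_{t=1}^Tg_t(\theta_t)\|$. Unless we say otherwise, the learner does not know $\mathcal G$. We use the following properties, each required for all $g\in\mathcal G$ and all $\theta,\theta'$:

- *restorative with radius $h$*: $\langle g(\theta),\theta\rangle\ge0$ whenever $\|\theta\|\ge h$;
- *monotone*: $\langle g(\theta)-g(\theta'),\theta-\theta'\rangle\ge0$;
- *$(\beta,\nu)$-Hölder*, where $0<\nu\le1$: $\|g(\theta)-g(\theta')\|\le\beta\|\theta-\theta'\|^\nu$.

GEQ and restorativity were introduced by Angelopoulos et al. (2025). Unlike Lee et al. (n.d.), we do not make restorativity part of the definition of a problem.

### 1.3 Blackwell's condition

Call $\mathcal G$ *solvable in* $\Theta\subseteq\mathbb R^d$ if some deterministic algorithm, which may depend on $\mathcal G$, plays in $\Theta$ and has $\Phi_G(T)=o(T)$ against every adversary. For a unit vector $u$, set

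$$\Delta(u,\theta)=\sup_{g\in\mathcal G}\,[-\langle u,g(\theta)\rangle]_+,\qquad \delta(\Theta)=\sup_{\|u\|=1}\,\inf_{\theta\in\Theta}\Delta(u,\theta).$$

The equation $\delta(\Theta)=0$ is Blackwell's condition for the target $\{0\}$. We record known facts as propositions. The first underlies the reduction of Abernethy et al. (2011).

**Proposition 1.** *For any $v_1,\dots,v_T$,*

$$\Big\|\sum_{t=1}^Tv_t\Big\|\le\Phi_R(T)+\sum_{t=1}^T[-\langle z_t,v_t\rangle]_+ .$$

*Proof.* The minimum in the definition of $\Phi_R(T)$ equals $-\|\sum_tv_t\|$. □

**Proposition 2** (after Blackwell, 1956; Lee et al., 2026). *$\mathcal G$ is solvable in $\Theta$ if and only if $\delta(\Theta)=0$. In that case, a learner who knows $\mathcal G$ can achieve error $O(\sqrt T)$ in $\Theta$.*

*Proof.* If $\delta(\Theta)>\eta>0$, there is a unit vector $u$ such that the adversary can answer every $\theta_t\in\Theta$ with $-\langle u,g_t(\theta_t)\rangle>\eta$. Then $\Phi_G(T)\ge\eta T$.

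If $\delta(\Theta)=0$, run online gradient descent on $v_t=g_t(\theta_t)$. Whenever $z_t\ne0$, choose $\theta_t\in\Theta$ with $\Delta(z_t/\|z_t\|,\theta_t)\le t^{-2}$. Proposition 1 gives $\Phi_G(T)\le\Phi_R(T)+2$. □

## 2 Reductions

The algorithm in Proposition 2 evaluates $\Delta$, which our learner cannot do. It can only test a decision against feedback it has already received, and the next feedback may be different.

We therefore give the RM algorithm the old feedback. For each candidate decision, we store the last vector observed there. When that decision is played again, the stored vector goes to $\mathcal A_R$ and the new one takes its place. The stored vectors telescope, so each candidate contributes at most $L$ to the discrepancy between the two sums over the entire run.

### 2.1 Reducing GEQ to RM

Fix a list $a_1,a_2,\dots$ of points of $\mathbb R^d$. Algorithm 1 runs in stages $k=1,2,\dots$, each with a *radial* half and a *buffered* half. The radial half adapts the doubling rule of Lee et al. (n.d.). Per-action feedback buffers were used by Joulani et al. (2013) for a different purpose, handling delays in stochastic problems.

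**Algorithm 1** GEQ from RM, without restorativity

**Require:** RM algorithm $\mathcal A_R$, list $a_1,a_2,\dots$

Start in radial mode with $k=1$, $V=0$, and $q_i=0$ for all $i$. For $t=1,2,\dots$:

1. Obtain $z_t=\mathcal A_R(v_1,\dots,v_{t-1})$.
2. In radial mode, play $\theta_t=2^kz_t/\|z_t\|$ (or $0$ if $z_t=0$), and set $v_t=g_t(\theta_t)$.
3. In buffered mode, choose $i\le k$ maximizing $\langle z_t,q_i\rangle$ and play $\theta_t=a_i$. Set $v_t=q_i$, and then overwrite $q_i$ with $g_t(\theta_t)$.
4. Add the *deficit* $[-\langle z_t,v_t\rangle]_+$ to $V$.
5. If $V\ge1$, reset $V=0$ and switch modes. If this switch is to radial mode, increase $k$ by one.

The analysis uses two nonincreasing sequences, neither of which the algorithm knows:

$$\rho_K=\sup_{\alpha\ge2^K}\,\sup_{\|u\|=1}\Delta(u,\alpha u),\qquad \delta_K=\delta(\{a_1,\dots,a_K\}).$$

**Lemma 1.** *For every GEQ problem, every adversary, and all integers $T,K\ge1$, Algorithm 1 satisfies*

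$$\Phi_G(T)\le\Phi_R(T)+(2+3L)\big(K+T\min\{\rho_K,\delta_K\}\big).$$

*Proof.* Let $k_T$ be the stage containing round $T$. In either mode, $g_t(\theta_t)-v_t$ is the change in $\sum_iq_i$ during round $t$. Hence, with the buffers evaluated after round $T$,

$$\sum_{t=1}^Tg_t(\theta_t)=\sum_{t=1}^Tv_t+\sum_{i=1}^{k_T}q_i .$$

Every $v_t$ and $q_i$ has norm at most $L$. There are at most $2k_T$ half-stages, and the deficits in each sum to at most $1+L$. By Proposition 1,

$$\Phi_G(T)\le\Phi_R(T)+2(1+L)k_T+Lk_T. \tag{1}$$

Now consider a round in a stage $k\ge K$. If $z_t=0$, its deficit is zero. Otherwise let $u=z_t/\|z_t\|$. In radial mode the deficit is at most $\Delta(u,2^ku)\le\rho_K$.

In buffered mode, choose $j\le K$ with $\Delta(u,a_j)\le\delta_K$. The buffer $q_j$ is either $0$ or $g(a_j)$ for some $g\in\mathcal G$, so $\langle z_t,q_j\rangle\ge-\delta_K$. The index selected in Step 3 does at least as well, so the deficit is at most $\delta_K$.

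Each half of a completed stage has total deficit at least one. Thus the length $T_k$ of a completed stage $k\ge K$ satisfies $T_k\min\{\rho_K,\delta_K\}\ge1$. Summing over $K\le k<k_T$ gives $k_T\le K+T\min\{\rho_K,\delta_K\}$. Substitute this into (1). □

### 2.2 Bounding the overhead

We first choose a list that works at every radius.

**Lemma 2.** *There is an enumeration $a_1,a_2,\dots$ of $\mathbb Q^d$ such that, for all $h\ge0$ and $K\ge1$, every point of $B(h)$ is within distance $C_{d,h}K^{-1/d}$ of $\{a_1,\dots,a_K\}$.*

*Proof.* We interleave sequences indexed by $j\ge1$. The first is any enumeration of $\mathbb Q^d$. For $j\ge2$, sequence $j$ lists, for levels $l=0,1,\dots$ in turn, the centers of the $2^{ld}$ congruent subcubes of $[-2^j,2^j]^d$. Put term $i$ of sequence $j$ in position $2^{j-1}(2i-1)$, and then delete repetitions.

Fix the least $j\ge2$ with $2^j\ge h$. All level-$l$ points of sequence $j$ occur among the first $2^{j+ld+1}$ entries, and they cover $B(h)$ to within $\sqrt d\,2^{j-l}$. Take the largest $l$ with $2^{j+ld+1}\le K$. The finitely many $K<2^{j+1}$ are handled by enlarging the constant. □

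We use this list from now on.

**Lemma 3.** *Let $\mathcal G$ be a GEQ problem.*

1. *If $\mathcal G$ is restorative with radius $h\le2^K$, then $\rho_K=0$.*
2. *If $\mathcal G$ is monotone, then $\rho_K\le\delta(B(h))+2Lh\,2^{-K}$ for all $h$.*
3. *If $\mathcal G$ is $(\beta,\nu)$-Hölder, then $\delta_K\le\delta(B(h))+\beta C_{d,h}^\nu K^{-\nu/d}$ for all $h$.*
4. *If $\Theta_1\subseteq\Theta_2\subseteq\cdots$ are nonempty and $\delta(\bigcup_j\Theta_j)=0$, then $\delta(\Theta_j)\to0$.*

*Proof.* Part 1 follows from the definition. For part 2, let $\theta\in B(h)$ and $\alpha>0$. Monotonicity at the pair $\alpha u,\theta$ gives

$$\alpha\langle g(\alpha u)-g(\theta),u\rangle\ge\langle g(\alpha u)-g(\theta),\theta\rangle\ge-2Lh .$$

Hence $\Delta(u,\alpha u)\le\Delta(u,\theta)+2Lh/\alpha$, and we take the infimum over $\theta$.

Part 3 follows from Lemma 2 and the inequality $\Delta(u,a)\le\Delta(u,\theta)+\beta\|a-\theta\|^\nu$.

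For part 4, the functions $u\mapsto\inf_{\theta\in\Theta_j}\Delta(u,\theta)$ are $L$-Lipschitz on the unit sphere and decrease pointwise to zero. Dini's theorem makes the convergence uniform. □

### 2.3 Smooth problems on which every reduction loses

Hiding a good decision in a small ball is a classical way to prove lower bounds (Nemirovski and Yudin, 1983). For Lipschitz fields, one hidden ball of radius $\varepsilon$ costs the learner about $\varepsilon$ per round for $\varepsilon^{-d}$ rounds. This gives only $T^{(d-1)/d}$.

To match Lemma 1, we force about $1/\varepsilon$ separate searches, each for a different direction. The errors from these searches could cancel. We prevent this by drawing the directions from a random walk.

Let $d\ge3$ and $0<\nu\le1$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $B(1)$ and $0$ outside $B(2)$. Put

$$\psi(\theta)=2\chi(\theta)\langle e_1,\theta\rangle,\qquad C_0=\sup_\theta\|\nabla\psi(\theta)\|.$$

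Then $\nabla\psi(0)=2e_1$, so $C_0\ge2$. For an integer $n\ge2$, set

$$\varepsilon=\frac1{384\,C_0n^2},\qquad r=\varepsilon^{1/\nu},\qquad M=\Big\lfloor\frac{(2r)^{-d}}2\Big\rfloor,\qquad N=n^2 .$$

The set of *sites* is $\Lambda=\{x\in\mathbb Z^{d-2}:\|x\|\le n+1\}$. For $x\in\Lambda$ and $y\in\mathbb R^{d-1}$, define

$$y_x=\sqrt{1-\frac{\|x\|^2}{16n^2}}\oplus\frac x{4n},\qquad u_x=1\oplus y_x,\qquad b(y)=(1+\varepsilon)\oplus(-y).$$

The $y_x$ are unit vectors at pairwise distances at least $1/(4n)$. Also,

$$\langle u_x,b(y)\rangle\ge\varepsilon\quad\text{for }\|y\|\le1,\qquad \langle u_x,b(y_x)\rangle=\varepsilon. \tag{2}$$

Let $H$ be the Huber function on $\mathbb R^{d-1}$, equal to $\|w\|^2/2$ for $\|w\|\le1$ and $\|w\|-1/2$ otherwise. Its gradient is the projection $\Pi$ onto the unit ball. Writing $\theta=s\oplus w$, define an outer loss and, for $x\in\Lambda$ and $c\in B(2)$, an inner loss:

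$$
\begin{aligned}
\ell_{\rm out}(\theta)&=(1-\chi(\theta))\big((1+\varepsilon)s-H(w)\big),\\
\ell_{x,c}(\theta)&=-\chi(\theta/2)\langle b(y_x),\theta\rangle+\varepsilon r\,\psi\big((\theta-c)/r\big).
\end{aligned}
$$

Their gradients satisfy

$$
\begin{aligned}
\nabla\ell_{\rm out}(\theta)&=\begin{cases}0,&\|\theta\|\le1,\\ b(\Pi w),&\|\theta\|\ge2,\end{cases}\\
\nabla\ell_{x,c}(\theta)&=\begin{cases}-b(y_x)+\varepsilon\nabla\psi((\theta-c)/r),&\|\theta\|\le2,\\ 0,&\|\theta\|\ge4.\end{cases}
\end{aligned}\tag{3}
$$

Given *hidden points* $\xi=(\xi_x)_{x\in\Lambda}$ in $B(1)$, let

$$\mathcal G_\xi=\{0,\nabla\ell_{\rm out}\}\cup\big\{\nabla\ell_{x,c}:x\in\Lambda,\ c\in B(2),\ \|c-\xi_x\|\ge2r\big\}.$$

**Lemma 4.** *There are constants $L_0,\beta_0$, independent of $n$ and $\xi$, such that $\mathcal G_\xi$ is $L_0$-bounded, $(\beta_0,\nu)$-Hölder, and solvable in $B(5)$.*

*Proof.* The outer loss and the first term of each inner loss have uniformly bounded and uniformly Lipschitz gradients. These gradients are therefore uniformly $\nu$-Hölder. The remaining term has gradient $\varepsilon\nabla\psi((\theta-c)/r)$. Its norm is at most $C_0\varepsilon$, and its $\nu$-Hölder constant is that of $\nabla\psi$, since $\varepsilon r^{-\nu}=1$.

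For solvability, use Proposition 2 with $u$ replaced by $-u$. It suffices to find, for each $u\ne0$, a point $\theta\in B(5)$ with $\langle u,g(\theta)\rangle\le0$ for all $g\in\mathcal G_\xi$.

Suppose first that $\langle u,b(y)\rangle\le0$ for some $\|y\|\le1$. By (3), every field takes the value $0$ or $b(y)$ at $\theta=4\oplus y$, so this point works.

Otherwise, $\langle u,b(y)\rangle>0$ for all $\|y\|\le1$. After positive rescaling, $u=1\oplus w$ with $\|w\|<1+\varepsilon$, and so $\|u\|\le3$. Call a site $x$ *exceptional* if $\langle u,b(y_x)\rangle<3C_0\varepsilon$. For distinct sites $x,x'$, the midpoint $\bar y=(y_x+y_{x'})/2$ satisfies $\|\bar y\|^2\le1-1/(64n^2)$. Consequently,

$$\frac{\langle u,b(y_x)\rangle+\langle u,b(y_{x'})\rangle}2=1+\varepsilon-\langle w,\bar y\rangle\ge(1+\varepsilon)(1-\|\bar y\|)\ge\frac1{128n^2}=3C_0\varepsilon .$$

Thus at most one site is exceptional. Let $x^*$ be that site, or any site if none is exceptional, and take $\theta=\xi_{x^*}$. There are three kinds of nonzero fields to check.

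- The outer gradient vanishes at $\theta$.
- An inner gradient in $\mathcal G_\xi$ with $x=x^*$ has $\|c-\theta\|\ge2r$. Its value is $-b(y_{x^*})$, whose inner product with $u$ is negative.
- An inner gradient with $x\ne x^*$ has inner product at most $-3C_0\varepsilon+C_0\varepsilon\|u\|\le0$ with $u$. □

Let $X_0=0,X_1,\dots$ be simple random walk on $\mathbb Z^{d-2}$. Let $\tau=\min\{j:\|X_j\|\ge n\}$ and $W_j=X_{\min\{j,\tau\}}\in\Lambda$. Write $R$ for the number of distinct sites among $W_0,\dots,W_{N-1}$. The classical estimate $\mathbb P(X_j=0)=O(j^{-(d-2)/2})$ (Pólya, 1921) gives

$$\Gamma:=\sum_{j=0}^{N-1}\mathbb P(X_j=0)=\begin{cases}O(1),&d\ge5,\\ O(\log n),&d=4,\\ O(n),&d=3.\end{cases}\tag{4}$$

The next lemma is a standard second-moment bound.

**Lemma 5.** $\mathbb ER\ge N/(8\Gamma)$.

*Proof.* Let $\sigma=\min\{\tau,N\}$. Optional stopping for $\|X_j\|^2-j$ gives $\mathbb E\sigma=\mathbb E\|X_\sigma\|^2\ge N\,\mathbb P(\tau\le N)$. Also $\mathbb E\sigma\ge N\,\mathbb P(\tau>N)$. Hence $\mathbb E\sigma\ge N/2$.

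Let $J$ count the ordered pairs $0\le i,j<N$ with $X_i=X_j$. Then $\mathbb EJ\le2N\Gamma$. Cauchy–Schwarz, applied to the numbers of visits to each site before time $\sigma$, gives $\sigma\le\sqrt{RJ}$. A second application gives $N^2/4\le(\mathbb E\sigma)^2\le\mathbb ER\cdot\mathbb EJ$. □

**Lemma 6.** *Let $T\ge M\min\{N,|\Lambda|\}$. Consider any learner, which may be randomized, know $T$, and observe the whole loss after each round. There are hidden points $\xi$ and an adversary for $\mathcal G_\xi$ such that*

$$\mathbb E\,\Phi_G(T)\ge\frac{\varepsilon NM}{48\,\Gamma}.$$

*Proof.* Draw the hidden points independently and uniformly from $B(1)$, and draw the walk independently of them. The adversary proceeds in phases $j=0,\dots,N-1$. If $W_j$ has been visited before, phase $j$ is empty. Otherwise it lasts $M$ rounds. With $x=W_j$, the adversary then plays:

- the zero loss, if $\theta_t$ or an earlier decision of this phase is at distance less than $2r$ from $\xi_x$ (a *hit*);
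- otherwise, $\ell_{\rm out}$ if $\|\theta_t\|>2$, and $\ell_{x,\theta_t}$ if $\|\theta_t\|\le2$.

All the resulting fields belong to $\mathcal G_\xi$, and the phases use $MR\le T$ rounds. Let $S_j$ be the sum of the vectors $g_t(\theta_t)$ through phase $j$, with $S_{-1}=0$. Put $U_j=u_{W_j}$.

*Each new site contributes error in its own direction.* By (2), (3), and $\nabla\psi(0)=2e_1$, each round before a hit has $\langle u_x,g_t(\theta_t)\rangle\ge\varepsilon$. The other rounds of the phase contribute zero.

Condition on the walk, the learner's randomness, and all hidden points except $\xi_x$. Since $x$ is new, the history before this phase does not depend on $\xi_x$. Up to and including the first hit, the learner's decisions therefore follow a fixed sequence of $M$ points. A hit has probability at most $M(2r)^d\le1/2$. It follows that

$$\sum_{j=0}^{N-1}\mathbb E\langle U_j,S_j-S_{j-1}\rangle\ge\frac{\varepsilon M}2\,\mathbb ER. \tag{5}$$

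*These contributions do not cancel.* Let $\mathcal F_j$ be generated by $X_0,\dots,X_j$, all hidden points, and the learner's randomness. Then $S_j$ is $\mathcal F_j$-measurable. The increment $W_{j+1}-W_j$ has norm at most one and conditional mean zero.

All coordinates of $u_x$ but one are affine in $x$. The remaining coordinate is $f(x/(4n))$, where $f(p)=\sqrt{1-\|p\|^2}$ has Hessian of operator norm at most $2$ on $\|p\|\le1/2$. Taylor's theorem gives

$$\big\|\mathbb E[U_{j+1}-U_j\mid\mathcal F_j]\big\|\le\frac1{16n^2}\le\frac1N .$$

Summing by parts and using $\|U_j\|=\sqrt2$, the left side of (5) equals

$$\mathbb E\langle U_{N-1},S_{N-1}\rangle-\sum_{j=0}^{N-2}\mathbb E\langle U_{j+1}-U_j,S_j\rangle\le3\max_{j<N}\mathbb E\|S_j\| .$$

By Lemma 5, some deterministic index $j^*$ has $\mathbb E\|S_{j^*}\|\ge\varepsilon NM/(48\Gamma)$. Let the adversary play the zero loss after phase $j^*$, so that $\Phi_G(T)=\|S_{j^*}\|$. Finally, fix hidden points and a walk for which the conditional expected error is at least its average. □

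### 2.4 The equivalence and its price

The reduction from RM to GEQ carries over unchanged.

**Proposition 3** (Lee et al., n.d., Theorem 6). *An algorithm with error $O(\phi_G(T))$ on restorative GEQ problems in $\mathbb R^{d+1}$ yields regret $O(\phi_G(T))$ for convex, differentiable, uniformly Lipschitz losses on any nonempty compact convex subset of $\mathbb R^d$.*

Our first main result strengthens the opposite direction.

**Theorem 7.** *Run Algorithm 1 with any RM algorithm of rate $\phi_R$ and the list of Lemma 2. For every GEQ problem, every adversary, and every $T\ge1$,*

$$\Phi_G(T)\le\Phi_R(T)+(2+3L)E(T),\qquad E(T)=\min_{K\ge1}\big(K+T\min\{\rho_K,\delta_K\}\big).$$

*The overhead $E(T)$ satisfies the following bounds.*

- *(a) If $\mathcal G$ is restorative with radius $h$, then $E(T)\le\lceil\log_2\max\{2,h\}\rceil$.*
- *(b) If $\mathcal G$ is solvable in a finite subset of $\mathbb Q^d$, then $E(T)=O(1)$.*
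- *(c) If $\mathcal G$ is monotone and solvable in $B(h)$, then $E(T)\le3+\log_2(2+LhT)$.*
- *(d) If $\mathcal G$ is $(\beta,\nu)$-Hölder and solvable in $B(h)$, then $E(T)\le(2+\beta C_{d,h}^\nu)\,T^{d/(d+\nu)}$.*
- *(e) If $\mathcal G$ is solvable in $\mathbb Q^d$, then $E(T)=o(T)$. The same holds if $\mathcal G$ is solvable in $\mathbb R^d$ and is equicontinuous or monotone.*

*In particular, $\Phi_G(T)=O(\phi_R(T))$ in cases (a)–(c).*

*Proof.* The main inequality is Lemma 1. For the rest, Proposition 2 turns solvability in $\Theta$ into $\delta(\Theta)=0$, and we apply Lemma 3.

For (a), take $K=\lceil\log_2\max\{2,h\}\rceil$, so that $\rho_K=0$. For (b), take $K$ so large that $\{a_1,\dots,a_K\}$ contains the finite set, so that $\delta_K=0$. For (c), take $K=\lceil\log_2(2+LhT)\rceil$, so that $T\rho_K\le2$. For (d), take $K=\lceil T^{d/(d+\nu)}\rceil$.

For (e), it suffices that $\min\{\rho_K,\delta_K\}\to0$. If $\delta(\mathbb Q^d)=0$, then $\delta_K\to0$ by Lemma 3(4). If $\mathcal G$ is equicontinuous, then $\Delta(u,\cdot)$ is continuous, so $\delta(\mathbb Q^d)=\delta(\mathbb R^d)=0$. If $\mathcal G$ is monotone, Lemma 3(4) gives $\delta(B(h))\to0$ as $h\to\infty$, and Lemma 3(2) then gives $\rho_K\to0$.

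The last claim follows from $\phi_R(T)=\Omega(\sqrt T)$. □

Part (a) recovers the rate in Theorem 7 of Lee et al. (n.d.), with one regret term in place of their sum over restarts. Every restorative problem is solvable in $\mathbb Q^d$, because $\Delta(u,\theta)\le L\big\|u-\theta/\|\theta\|\big\|$ for $\|\theta\|>h$. Hence part (e) and Proposition 3 give reductions in both directions between RM and the class of all GEQ problems solvable with rational decisions.

Part (e) cannot be extended to all problems solvable in $\mathbb R^d$. Given a deterministic algorithm, choose a point $\theta^*$ that it never plays when all feedback equals $e_1$. It has error $T$ on the single field $g(\theta)=e_1\mathbf 1\{\theta\ne\theta^*\}$, although always playing $\theta^*$ gives error zero.

Our second main result shows that the loss of rate in part (d) is unavoidable.

**Theorem 8.** *Fix $d$, constants $L,\beta,h>0$, and $\nu\in(0,1]$. Let $\mathcal V(T)$ be the minimax expected error over all $L$-bounded, $(\beta,\nu)$-Hölder problems that are solvable in $B(h)$. Then*

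$$\mathcal V(T)=\Theta\big(T^{d/(d+\nu)}\big)\qquad\text{for every }d\ge5 .$$

*The upper bound holds for all $d\ge1$. For $d=4$ we have $\mathcal V(T)=\Omega(T^{4/(4+\nu)}/\log T)$, and for $d=3$ we have $\mathcal V(T)=\Omega(T^{(6-\nu)/(6+\nu)})$.*

*The lower bounds hold even if all fields are gradients and the learner is randomized, knows $T$ and all the parameters, and observes each loss in full.*

*Proof.* The upper bound is Theorem 7(d) with online gradient descent, since $d/(d+\nu)\ge1/2$.

For the lower bounds, replace each $g\in\mathcal G_\xi$ by $\theta\mapsto\lambda g(5\theta/h)$. By Lemma 4, a sufficiently small constant $\lambda>0$ puts the resulting problem in the stated class. Its fields are still gradients, and errors are multiplied by $\lambda$.

For large $T$, choose the largest $n$ with $M\min\{N,|\Lambda|\}\le T$. We have $M\asymp n^{2d/\nu}$, and $\varepsilon N$ is a constant. Lemma 6 therefore gives

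$$\mathcal V(T)=\Omega\big(n^{2d/\nu}/\Gamma\big).$$

For $d\ge4$, we have $\min\{N,|\Lambda|\}\asymp n^2$, so $T\asymp n^{2+2d/\nu}$. For $d=3$, we have $|\Lambda|=2n+3$, so $T\asymp n^{1+6/\nu}$. Substituting (4) proves all three bounds. □

For every $d\ge3$ these lower bounds grow faster than $\sqrt T$. No reduction can therefore preserve the rate of online gradient descent uniformly over this class.

Finally, the dependence of Theorem 7 on $(\delta_K)$ is optimal in every dimension, however this sequence decays.

**Theorem 9.** *Let $d,T\ge1$ and $1\ge\eta_1\ge\eta_2\ge\cdots\ge0$. For every possibly randomized learner with the feedback of Section 1.2, there is a $1$-bounded problem, solvable in $\mathbb Q^d$ and with $\delta_K\le\eta_K$ for all $K$, on which*

$$\mathbb E\,\Phi_G(T)\ge\frac18\min_{K\ge1}(K+T\eta_K)-\frac12 .$$

*Proof.* Write $\Psi$ for the minimum. If $T\eta_1<1$, then $\Psi<2$ and $\mathcal G=\{0\}$ suffices. Otherwise let $m$ be the largest integer with $T\eta_m\ge m$. Then $\Psi\le m+1+T\eta_{m+1}<2m+2$.

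Let $g^0$ equal $\eta_me_1$ at $a_1$ and $e_1$ elsewhere. Draw $I$ uniformly from $\{2,\dots,m+1\}$, and obtain $g^I$ from $g^0$ by changing its value at $a_I$ to zero. The problem $\{g^I\}$ has $\delta_K\le\eta_m\le\eta_K$ for $K\le m$, and $\delta_K=0$ for $K>m$.

Fix the learner's randomness and run it for $T$ rounds against $g^0$. Mark the first $\lfloor m/2\rfloor$ rounds whose decision differs from $a_1$, or all such rounds if there are fewer. With probability at least $1/2$, no marked decision is $a_I$. On this event there are two cases.

- If $\lfloor m/2\rfloor$ rounds are marked, the run against $g^I$ agrees with this run through all of them. Its error is at least $\lfloor m/2\rfloor$.
- If fewer are marked, the runs agree throughout. The error is at least $T\eta_m\ge m$.

The expected error is thus at least $(m-1)/4\ge\Psi/8-1/2$. Some fixed value of $I$ attains this bound. □

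## References

Jacob Abernethy, Peter L. Bartlett, and Elad Hazan. *Blackwell approachability and no-regret learning are equivalent*. Conference on Learning Theory, pages 27–46, 2011.

Anastasios N. Angelopoulos, Michael I. Jordan, and Ryan J. Tibshirani. *Gradient equilibrium in online learning: Theory and applications*. Journal of Machine Learning Research, 26, 2025.

David Blackwell. *An analog of the minimax theorem for vector payoffs*. Pacific Journal of Mathematics, 6(1):1–8, 1956.

Pooria Joulani, András György, and Csaba Szepesvári. *Online learning under delayed feedback*. International Conference on Machine Learning, 2013.

Brian W. Lee, Nika Haghtalab, Michael I. Jordan, and Ryan J. Tibshirani. *Are regret minimization and gradient equilibrium equivalent problem frameworks?* Manuscript, n.d.

Brian W. Lee, Nika Haghtalab, Michael I. Jordan, and Ryan J. Tibshirani. *Blackwell approachability and gradient equilibrium are equivalent*. Conference on Learning Theory, 2026. arXiv:2606.27315.

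Shie Mannor, Vianney Perchet, and Gilles Stoltz. *Approachability in unknown games: Online learning meets multi-objective optimization*. arXiv:1402.2043, 2014.

Arkadi Nemirovski and David Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

George Pólya. *Über eine Aufgabe der Wahrscheinlichkeitsrechnung betreffend die Irrfahrt im Straßennetz*. Mathematische Annalen, 84:149–160, 1921.

Kaicheng Zhang, Lujing Zhang, Yifei Pang, Yuxiao Wen, Zhun Deng, and Yanjun Han. *Constrained gradient equilibrium: Approachability under locally constrained adversaries*. arXiv:2610.33985, 2026.

Martin Zinkevich. *Online convex programming and generalized infinitesimal gradient ascent*. International Conference on Machine Learning, 2003.
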